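# A Short Proof of the Recovery Bound for Adaptive Tubal-Sampling, with a Corrected Noise Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio map for indoor localization can be surveyed cheaply by treating it as a tensor of low tubal-rank and sampling its tubes adaptively. Liu, Aeron, Aggarwal, Wang and Wu proposed a two-pass scheme for this task and stated a bound on its recovery error. We give a short analysis of the same scheme. One norm comparison controls both the sampling probabilities and the final least-squares fit, and one variance calculation controls the adaptive rounds. We also show that the printed theorem is false if its constants are independent of the dimensions: no sampling scheme attains its noise term. We prove the bound with a corrected noise term, which is optimal up to logarithmic factors for square grids and bounded rank and coherence. The signal term and the success probability are retained, and the first pass needs one logarithmic factor fewer samples.

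**Index Terms:** adaptive sampling, tubal-sampling, tensor completion, subspace embedding.

## I. Introduction

Fingerprint-based localization needs a vector of signal strengths at every point of a grid, and measuring all of these vectors is expensive. Liu et al. [1] arrange them in a tensor, adopt the algebra of Kilmer et al. [2], and recover the tensor from a few points in each grid column together with a few complete columns. Their main result, Theorem 3 of [1], bounds the recovery error.

The relevant earlier work falls into two groups. The first concerns fully observed matrices. Frieze, Kannan and Vempala [3] sample columns by squared length. Deshpande et al. [4] repeat this on the residual and obtain geometric decay of the error. Deshpande and Vempala [5] compare adaptive sampling with volume sampling by multiplying bounds for the individual draws.

The second group concerns missing data. Krishnamurthy and Singh [6], [7] estimate residuals from a few entries, using subspace-detection inequalities that originate in [8]. Balcan and Zhang [9] treat noisy columns that arrive in a stream. Wang and Singh [10] analyze a close matrix relative of the scheme in [1] under Gaussian noise. Their error bound, like ours, involves the noise on the whole matrix. These analyses control the coherence of the learned subspaces or of the residual columns. The proof in [1] follows [6], with eleven lemmas (its Lemmas 2–12) and further imported coherence estimates. We know of no shorter published proof for the tensor scheme.

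### A. Summary of Contributions

- **A short proof.** We need no subspace-detection inequality, no coherence bound for a learned subspace or residual, and no best rank-$r$ approximation. Section IV contains the whole argument in the noiseless case. Noise requires only an extension of its first lemma, proved in Appendix A.
- **A corrected statement.** The printed theorem cannot be proved as it stands. Section II-B lists each change and the reason for it.

Several ingredients are known. The variance calculation is that of [3], [4]. Controlling least squares by a subspace embedding is standard [11], and the matrix Chernoff bound is used for sampled bases in [9]. Our change of measure uses the multiplication device of [5]. What we add is the reduction of the analysis to one norm comparison, and a leave-one-out proof that this comparison survives the adaptive choice of noisy columns.

Section II fixes the model and Section III recalls the algorithm. Section IV proves the bound, Section V states the counterexamples, and Section VI concludes. The Appendix holds the deferred proofs.

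## II. System Model and Problem Statement

Put $n=N_1N_2N_3$ and $[N]=\{1,\dots,N\}$. For $\mathcal T\in\mathbb R^{N_1\times N_2\times N_3}$, we call $\mathcal T(i,j,:)$ a *tube* and $\mathcal T(:,j,:)$ a *column*. Let $T_k\in\mathbb C^{N_1\times N_2}$, $k\in\mathbb Z/N_3\mathbb Z$, be the frontal slices after the unitary Fourier transform along the tubes. Thus $\|\mathcal T\|_F^2=\sum_k\|T_k\|_F^2$.

The t-product is matrix multiplication with tubes as scalars and circular convolution as their product. It acts separately on each frequency $k$. If $\mathcal T$ has tubal-rank $r$, its t-SVD [2] gives
$$T_k=U_k\Sigma_kV_k^*,$$
where $U_k$ and $V_k$ each have $r$ orthonormal columns.

For a set of rows $\Omega\subseteq[N_1]$ and $y\in\mathbb C^{N_1}$, define the *sampled norm* by
$$\|y\|_\Omega^2=\frac{N_1}{|\Omega|}\sum_{i\in\Omega}|y_i|^2 .$$
For $\Omega=[N_1]$ this is the Euclidean norm $\|y\|$.

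### A. System Model

A measurement returns one tube of $\mathcal Y=\mathcal T+\mathcal N$, where $\mathcal N$ has i.i.d. $N(0,\sigma^2)$ entries. Write $Y_k=T_k+Z_k$. Each $Z_k$ has i.i.d. Gaussian entries of variance $\sigma^2$. They are real if $k=-k$, in which case $T_k$ is real too, and circular complex otherwise.

The tensor $\mathcal T$ has tubal-rank $r\ge1$ and satisfies
$$\max_{i,k}\|e_i^*U_k\|^2\le\frac{r\mu_0}{N_1},\qquad \max_{i\le r}\ \sum_{j=1}^{N_2}\max_k|V_k(j,i)|^2\le\xi_0. \tag{1}$$
In particular, $\mu_0,\xi_0\ge1$.

### B. Problem Statement

Let $\rho,\epsilon,\delta\in(0,1)$ and $L=\lceil\log_{1/\epsilon}n\rceil$. The sampling budget $M$ is less than $N_1N_2$. Theorem 3 of [1] takes
$$M=\max\left\{\frac{5N_2L^2r\xi_0}{2(1-\delta)\rho\epsilon},\ CrN_2\Big(\mu_0\log\frac{N_2}{\rho}\log\frac{rN_2}{\rho}+\frac{L^2}{\rho\epsilon}\Big)\right\} \tag{2}$$
and asserts that, with probability at least $1-9\rho$,
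$$\|\mathcal T-\hat{\mathcal T}\|_F^2\le\frac{c_1}{n}\|\mathcal T\|_F^2+c_2\big(MN_3+\sqrt{8MN_3}\big)\sigma^2. \tag{3}$$

We prove (3) with the following four qualifications.

1. *The coefficient $c_2$ must grow with the dimensions* (Proposition 1). We obtain $c_2=O(N_1N_2/M)$, with $c_1$ independent of the dimensions.
2. *The maximum over $k$ in (1) is needed.* This is the hypothesis used in Appendix A of [1]. The theorem there prints it without the maximum, which makes it automatic with $\xi_0=1$ and makes (3) false (Proposition 2(a)).
3. *The budget (2) cannot serve for every $N_3$* (Proposition 2(b)). It suffices when $N_3\le N_2$, which includes the regime $N_3\ll\min(N_1,N_2)$ discussed in [1]. We give a budget that is valid for every $N_3$.
4. *With noise, we take $\delta>1/2$.* For $\delta<1/2$ the algorithm can draw more columns than it has first-pass samples per column, and its last step then inverts a singular matrix. Remark 2 covers all $\delta\le1/2$ by drawing fewer columns. We make no claim for the unmodified noisy algorithm at $\delta=1/2$.

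## III. The Adaptive Sampling Approach

Set
$$m=\frac{\delta M}{N_2},\qquad s=\frac{(1-\delta)M}{N_2L},\qquad d=sL.$$
As in [1], $m$ and $s$ are taken to be integers.

**Algorithm 1** (Liu et al. [1]).

1. *1st-pass sampling.* For each column $j$, measure the tubes in a uniformly random $m$-subset $\Omega_j\subseteq[N_1]$.
2. *2nd-pass sampling.* Start with $S_0=\emptyset$. For $l=0,\dots,L-1$, draw $s$ column indices independently with probabilities $\hat p_j$ proportional to the scores $w_j(S_l)$ defined below. Measure these columns completely and add their indices to $S_l$ to form $S_{l+1}$. If all scores vanish, draw nothing.
3. *Estimation.* Return the columns in $S_L$ as measured. For each other $j$, return a t-linear combination of those columns that best fits column $j$ on $\Omega_j$ in least squares. Ties are resolved by minimum norm.

The score $w_j(S)$ is the squared residual of the same least-squares fit using the columns in $S$. This is the sampled residual analyzed in Lemma 12 of [1]. The fit separates over frequencies, since the data at $k$ and $-k$ are conjugate. Put $X_j(S)=e_j+\operatorname{span}_{\mathbb C}\{e_i:i\in S\}$. The score, scaled by $N_1/m$, and its fully observed counterpart are
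$$w_j(S)=\sum_k\min_{x\in X_j(S)}\|Y_kx\|_{\Omega_j}^2,\qquad R_j(S)=\sum_k\min_{x\in X_j(S)}\|Y_kx\|^2. \tag{4}$$
Both vanish for $j\in S$.

The algorithm measures at most $N_2m+N_1d$ tubes. This is at most $M$ when $N_1\le N_2$; the error bound does not need that inequality.

## IV. Performance Bounds

We may assume $\rho<1/5$. The proof uses the budget only through
$$m\ge C'r\mu_0\log\frac{rN_2N_3}{\rho},\qquad s\ge\frac{\beta Lr\xi_0}{\rho\epsilon},\qquad d\le(1-\gamma)m\ \text{ if }\sigma>0. \tag{5}$$
Here $\beta>0$ and $\gamma\in(0,1)$ are fixed, and $C'$ is sufficiently large in terms of $\gamma$.

We use three standard facts.

**(F1)** *Matrix Chernoff bound.* Let $U\in\mathbb C^{N_1\times r}$ have orthonormal columns and squared row norms at most $r\mu_0/N_1$. Let $\Omega$ be a uniform $m$-subset of $[N_1]$. With probability at least $1-4re^{-m/(10r\mu_0)}$, every $y$ in the range of $U$ satisfies $\frac12\|y\|^2\le\|y\|_\Omega^2\le\frac32\|y\|^2$. This is [12, Theorem 2.2] at deviation $1/2$, applied to the matrices $U^*e_ie_i^*U$ written as real $2r\times2r$ matrices.

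**(F2)** *Chi-square tails.* We have $\mathbb P(|\chi^2_\nu-\nu|>\nu/4)\le2e^{-\nu/128}$, and $\mathbb P(\chi^2_\nu\le u^2\nu)\le(2u)^\nu$ for $u>0$.

**(F3)** *Gaussian operator norm* [13, Theorem II.13]. A real standard Gaussian $p\times q$ matrix has norm greater than $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.

**STEP 1.** The two quantities in (4) minimize different norms over the same set, so it is enough to compare the norms.

**Definition 1.** A set $S\subseteq[N_2]$ is *$\kappa$-good* if, for all $j,k$ and all $x$ supported on $S\cup\{j\}$,
$$\kappa^{-1}\|Y_kx\|^2\le\|Y_kx\|_{\Omega_j}^2\le\kappa\|Y_kx\|^2.$$

Subsets of good sets are good. Taking minima in (4) shows that a good set satisfies
$$\kappa^{-1}R_j(S)\le w_j(S)\le\kappa R_j(S)\quad\text{for all }j. \tag{6}$$

**Lemma 1.** *Under (5), $S_L$ is $\kappa$-good with probability at least $1-3\rho$, where $\kappa$ depends only on $\gamma$. If $\sigma=0$, one can take $\kappa=2$.*

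*Proof.* By (F1) and a union bound over $j,k$, with probability at least $1-\rho$,
$$\tfrac12\|T_kx\|^2\le\|T_kx\|_{\Omega_j}^2\le2\|T_kx\|^2\quad\text{for all }j,k,x. \tag{7}$$
If $\sigma=0$, this says that every set is $2$-good. Appendix A passes from $T_k$ to $Y_k$ when $\sigma>0$. ∎

**STEP 2.** We next measure the progress in one round. Let $Q_k$ be the orthogonal projector that annihilates exactly the span of the columns of $Y_k$ indexed by $S$. Define
$$R(S)=\sum_jR_j(S)=\sum_k\|Q_kY_k\|_F^2,\qquad D(S)=\sum_k\|Q_kY_kV_k\|_F^2.$$
Since $Y_k(I-V_kV_k^*)=Z_k(I-V_kV_k^*)$, Pythagoras' theorem gives
$$D(S)\le R(S)\le D(S)+\|\mathcal N\|_F^2. \tag{8}$$

**Lemma 2.** *Fix $\mathcal Y$ and the sets $\Omega_j$. If $S$ is $\kappa$-good and one round turns $S$ into $S'$, then*
$$\mathbb E\,D(S')\le\frac{\kappa^2r\xi_0}{s}\,R(S).$$

*Proof.* Assume $R(S)>0$, since otherwise both sides vanish. By (6), $\hat p_j\ge\kappa^{-2}R_j(S)/R(S)$. In particular, indices with $\hat p_j=0$ have zero residual and can be omitted.

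Let $j_1,\dots,j_s$ be the draws, put $E_k=Q_kY_k$, and set
$$W_k=\frac1s\sum_{t=1}^s\frac{E_ke_{j_t}e_{j_t}^*V_k}{\hat p_{j_t}},\qquad\text{so that}\qquad\mathbb EW_k=E_kV_k.$$
The projector $Q_k'$ for $S'$ satisfies $Q_k'Q_k=Q_k'$ and $Q_k'W_k=0$. Hence $Q_k'Y_kV_k=Q_k'(E_kV_k-W_k)$. Bounding the variance of each draw by its second moment gives
$$\mathbb ED(S')\le\sum_k\mathbb E\|W_k-\mathbb EW_k\|_F^2\le\frac1s\sum_j\frac{R_j(S)}{\hat p_j}\max_k\|e_j^*V_k\|^2.$$
Finally, $R_j(S)/\hat p_j\le\kappa^2R(S)$, and $\sum_j\max_k\|e_j^*V_k\|^2\le r\xi_0$ by (1). ∎

**STEP 3.** The same norm comparison handles the estimation step.

**Lemma 3.** *If $S_L$ is $\kappa$-good, then $\|\mathcal Y-\hat{\mathcal T}\|_F^2\le\kappa^2R(S_L)$.*

*Proof.* Column $j$ of $Y_k-\hat T_k$ is $Y_kx_{jk}$, where $x_{jk}$ attains the first minimum in (4). Therefore $\sum_k\|Y_kx_{jk}\|^2\le\kappa w_j(S_L)\le\kappa^2R_j(S_L)$. Sum over $j$. ∎

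The three steps give the main theorem.

**Theorem 1.** *Let $\delta\in(0,1)$, with $\delta>1/2$ if $\sigma>0$. There are constants $C,c$, depending only on $\delta$, for which the following holds. Let $\mathcal T$ have tubal-rank $r$ and satisfy (1). Let $\rho,\epsilon\in(0,1)$, $L=\lceil\log_{1/\epsilon}(N_1N_2N_3)\rceil$, and*
$$M\ge\max\left\{\frac{5N_2L^2r\xi_0}{2(1-\delta)\rho\epsilon},\ CrN_2\mu_0\log\frac{rN_2N_3}{\rho}\right\}. \tag{9}$$
*Then, with probability at least $1-5\rho$, Algorithm 1 satisfies*
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\le\frac{c}{N_1N_2N_3}\|\mathcal T\|_F^2+c\,N_1N_2N_3\,\sigma^2. \tag{10}$$
*In particular, (3) holds with $c_1=c$ and $c_2=cN_1N_2/M$. If $\sigma=0$, one can take $c=20$.*

*Proof.* The budget (9) gives (5) with $\beta=5/2$, $C'=\delta C$ and, when $\sigma>0$, $\gamma=(2\delta-1)/\delta$. Take $\kappa$ from Lemma 1, and put $\lambda=\kappa^2/\beta$ and $\theta=\lambda\rho\epsilon/L$.

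Condition on $\mathcal Y$ and the $\Omega_j$, so that goodness is a fixed property of sets. Let
$$b_l=\mathbb E\big[D(S_l)\,\mathbf 1\{S_l\text{ is good}\}\big].$$
If $S_{l+1}$ is good, then so is $S_l$. Lemma 2 and (8) therefore give
$$b_{l+1}\le\theta\big(b_l+\|\mathcal N\|_F^2\big),\qquad b_0\le\|\mathcal Y\|_F^2.$$
For $1\le l\le L$ we have $\theta^l\le\rho\epsilon^l\lambda^l/l!$, and also $\epsilon^L\le1/n$. Thus
$$b_L\le\theta^L\|\mathcal Y\|_F^2+\|\mathcal N\|_F^2\sum_{l=1}^L\theta^l\le\rho e^\lambda\Big(\frac{\|\mathcal Y\|_F^2}{n}+\|\mathcal N\|_F^2\Big).$$

Apply Markov's inequality, remove the conditioning, and use Lemma 1. With probability at least $1-4\rho$, the set $S_L$ is good and $D(S_L)\le e^\lambda(\|\mathcal Y\|_F^2/n+\|\mathcal N\|_F^2)$. On this event, Lemma 3 and (8) give
$$\|\mathcal Y-\hat{\mathcal T}\|_F^2\le\kappa^2e^\lambda\frac{\|\mathcal Y\|_F^2}{n}+\kappa^2(e^\lambda+1)\|\mathcal N\|_F^2.$$

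If $\sigma=0$, this is (10), since $4e^{8/5}<20$. Otherwise, (F2) and $n\ge m$ show that $\|\mathcal N\|_F^2\le\frac54n\sigma^2$ with probability at least $1-\rho$. Substituting $\mathcal Y=\mathcal T+\mathcal N$ and using the triangle inequality proves (10). ∎

**Remark 1.** If $N_3\le N_2$, then $\log(rN_2N_3/\rho)\le2\log(rN_2/\rho)$. The original budget (2), with its constant doubled, therefore implies (9). We have not optimized the constants in the noisy case, and they are large.

**Remark 2.** Suppose $\sigma>0$ and $\delta\le1/2$, and let $M$ be at least the values in both (2) and (9). Then $m\ge2L$ for large $C$. Draw only $\lfloor m/(2L)\rfloor\ge m/(4L)$ columns per round. Now (5) holds with $\gamma=1/2$ and $\beta=5\delta/(8(1-\delta))$, so the same proof gives (10).

## V. Limits on Performance

The proof in [1] obtains its noise term by setting the noise to zero on the unobserved tubes. It then applies a lemma that assumes i.i.d. noise on the whole tensor. The next result shows that this step cannot be repaired.

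**Proposition 1.** *Let $N_1=N_2=N$, $N_3=1$, $\sigma>0$ and $M\ge N$. For every adaptive randomized procedure that measures at most $M$ entries, there is a $\mathcal T$ with $r=\mu_0=\xi_0=1$ and $\|\mathcal T\|_F^2\le2N^2\sigma^2$ such that*
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\ge\frac{N^3\sigma^2}{60M}$$
*with probability tending to one as $N\to\infty$.*

For fixed $\rho,\epsilon,\delta$, the budget (2) is $\Theta(N\log^2N)$. The error is then at least of order $\sigma^2N^2/\log^2N$, whereas (3) with fixed $c_1,c_2$ would make it $O(\sigma^2N\log^2N)$. Theorem 1 gives $O(\sigma^2N^2)$, which is within a factor $O(\log^2N)$ of the lower bound.

The second and third qualifications in Section II-B are needed even without noise.

**Proposition 2.** *Fix $\rho,\epsilon,\delta,C,c_1$, and let $\sigma=0$. In each of the following cases there is a sequence of tensors for which Algorithm 1, with budget (2), violates (3) with probability tending to one:*

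*(a) $N_1=N_2=N_3$, and the second condition in (1) is imposed only for each $k$ separately;*

*(b) condition (1) holds, and $N_3$ is unrestricted.*

Both propositions are proved in Appendix B.

## VI. Conclusions

The recovery guarantee for adaptive tubal-sampling follows from one property of the first pass: it preserves norms on the span of the chosen columns and any one further column. This property makes the scores accurate and the final fit stable. A variance calculation then gives geometric decay of the error. The signal term of [1] is recovered, while its noise term must be enlarged by the inverse sampling rate, up to logarithmic factors.

## Appendix

### A. Proof of Lemma 1 with Noise

Fix sets $\Omega_j$ that satisfy (7). The chosen columns need not carry independent Gaussian noise, because their scores depend on that noise. We remove this dependence first.

For $j\notin S$, let $\bar w_j(S)$ be the average of $w_j(S)$ over the noise in column $j$ alone. For $j\in S$, put $\bar w_j(S)=0$. The *ideal run* is the second pass with $\bar w$ in place of $w$. Write $\mathbb P$ and $\bar{\mathbb P}$ for the joint laws of the noise and the draws in the real and ideal runs.

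**Lemma 4.** *Every event $B$ satisfies $\mathbb P(B)\le\rho+3^d\,\bar{\mathbb P}(B)$.*

*Proof.* Fix $S$ with $|S|\le d$, fix $j\notin S$, and fix the noise outside column $j$. On $\Omega_j$, the t-linear combinations of the columns in $S$ form a real space of dimension at most $dN_3$. Projecting onto its orthogonal complement gives
$$\frac m{N_1}w_j(S)=\|t+\sigma g\|^2,$$
where $t$ is fixed and $g$ is standard Gaussian in dimension $\nu\ge(m-d)N_3\ge\gamma m$. In particular, $w_j(S)>0$ almost surely.

The mean of the right side is $\tau=\|t\|^2+\sigma^2\nu$, and its deviation from the mean is $2\sigma\langle t,g\rangle+\sigma^2(\|g\|^2-\nu)$. The first term is Gaussian with standard deviation $2\sigma\|t\|\le\tau/\sqrt\nu$. The second is controlled by (F2). Each exceeds $\tau/4$ in absolute value with probability at most $2e^{-\nu/128}$. Hence the event
$$F(j,S)=\big\{|w_j(S)-\bar w_j(S)|>\tfrac12\bar w_j(S)\big\}$$
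has conditional probability at most $4e^{-\gamma m/128}$. For $j\in S$ it is empty.

To apply this to the random set $S_l$, let $\mathbb P^{(j)}$ be the law of the real run with column $j$ deleted. Let $h$ be a sequence of draws for $l$ rounds that avoids $j$, and let $S(h)$ be its set of indices. Along $h$, deleting $j$ leaves all other scores unchanged and decreases their normalizing sums. So $\mathbb P(h\mid\mathcal N)\le\mathbb P^{(j)}(h\mid\mathcal N)$, and the latter does not depend on the noise in column $j$. Integrating over that noise first gives
$$\mathbb P\big(F(j,S_l)\big)\le\mathbb E\sum_h\mathbb P^{(j)}(h\mid\mathcal N)\,\mathbf 1_{F(j,S(h))}\le4e^{-\gamma m/128}.$$

By (5) and $L\le m$, the union of these events over $j$ and $l<L$ has probability at most $4N_2Le^{-\gamma m/128}\le\rho$. Outside this union, every score used lies between $\frac12$ and $\frac32$ times its ideal value. Each draw is then at most three times as likely as in the ideal run. Multiply over the at most $d$ draws, sum over sequences, and integrate over $\mathcal N$. ∎

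The next estimate is standard. We include its net proof, in the manner of [14], to cover both fields.

**Lemma 5.** *Let $G$ be a $p\times q$ matrix with i.i.d. standard Gaussian entries of variance one over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Let $\Pi$ be a fixed orthogonal projector on $\mathbb F^p$ of rank $p'\ge\max\{p/2,\ q+\gamma p/2\}$. There is $a=a(\gamma)\in(0,1)$ such that, with probability at least $1-3e^{-2p}$,*
$$a\sqrt p\,\|x\|\le\|\Pi Gx\|\le\|Gx\|\le6\sqrt p\,\|x\|\quad\text{for all }x\in\mathbb C^q.$$

*Proof.* Apply (F3) with $t=2\sqrt p$ to $G$, or to its real and imaginary parts scaled by $\sqrt2$. The upper bound fails with probability at most $2e^{-2p}$.

Let $f=\dim_{\mathbb R}\mathbb F$. For a unit vector $x\in\mathbb F^q$, we have $f\|\Pi Gx\|^2\sim\chi^2_{fp'}$. So (F2) gives $\mathbb P(\|\Pi Gx\|\le2a\sqrt p)\le(6a)^{fp'}$. The unit sphere has an $(a/6)$-net with at most $(18/a)^{fq}$ points. The union bound over this net is at most $(108a^{\gamma/2})^{fp}\le e^{-2p}$ for small $a$.

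Passing from the net to the sphere loses at most $a\sqrt p$, by the upper bound. If $\mathbb F=\mathbb R$, extend to complex $x$ by treating its real and imaginary parts separately. ∎

*Proof of Lemma 1 for $\sigma>0$.* The ideal scores depend only on the noise in columns already drawn. In the ideal run, we may therefore generate a column's noise when it is first drawn. For each fixed $j$, list the columns of $S_L\cup\{j\}$ in order of first appearance, with $j$ last if it is never drawn. Their noise is then an initial segment of a sequence of $d+1$ independent Gaussian columns.

For each $j$, $k$ and $\Omega\in\{\Omega_j,[N_1]\}$, apply Lemma 5 to frequency $k$ of that sequence, restricted to the rows $\Omega$ and divided by $\sigma$. Take $\Pi$ to be the projector onto the orthogonal complement of the range of $T_k(\Omega,:)$. Here $p=|\Omega|\ge m$, $q=d+1$ and $p'\ge p-r$. The rank condition holds because (5) gives $r+1\le\gamma m/2$.

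By Lemma 4, all these applications succeed in the real run, for the columns of $S_L\cup\{j\}$, except with probability
$$\rho+3^d\cdot6N_2N_3e^{-2m}\le\rho+6N_2N_3e^{-m/2}\le2\rho.$$

Suppose they succeed. Let $x$ be supported on $S_L\cup\{j\}$, and put $z=\sigma\sqrt{N_1}\|x\|$. Since $\Pi$ annihilates the signal, both choices of $\Omega$ satisfy
$$\|Y_kx\|_\Omega\ge az,\qquad\|Z_kx\|_\Omega\le6z.$$
Let $\Omega,\Omega'$ be the two choices in either order. By (7),
$$\|Y_kx\|_{\Omega'}\le\sqrt2\,\|T_kx\|_\Omega+6z\le\sqrt2\,\|Y_kx\|_\Omega+15z\le\frac{17}{a}\|Y_kx\|_\Omega.$$
Thus $S_L$ is $(17/a)^2$-good. Including the failure of (7), the total failure probability is at most $3\rho$. ∎

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use a prior, as is usual for adaptive lower bounds (see, e.g., [15]). Let $\mathcal T=\mathbf 1v^\top$ with $v\sim N(0,\sigma^2I_N)$.

Condition on the procedure's random seed and on all its observations, of which $M_j$ lie in column $j$. The sampling rule contributes no factor involving $v$ to the likelihood. Hence the $v_j$ are conditionally independent Gaussians with variances $\sigma^2/(1+M_j)$. At least $N/2$ columns have $M_j\le2M/N$, and so have variance at least $\sigma^2N/(3M)$.

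Let $\hat v_j$ be the mean of column $j$ of $\hat{\mathcal T}$. A Gaussian lies within half a standard deviation of any given point with probability less than $1/2$. With probability tending to one, at least $N/5$ columns therefore satisfy $(v_j-\hat v_j)^2\ge\sigma^2N/(12M)$. In that case
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\ge N\sum_j(v_j-\hat v_j)^2\ge\frac{N^3\sigma^2}{60M}.$$
Also, $0<\|\mathcal T\|_F^2\le2N^2\sigma^2$ with probability tending to one. Averaging over $v$ gives a fixed $\mathcal T$ with both properties. ∎

*Proof of Proposition 2.* In both examples $N_1=N_2=N$, $N_3=2K+1$ and $T_0=0$. The matrices $T_k=T_{-k}$, $1\le k\le K$, are real and have rank one. Thus $\mathcal T$ is real and has tubal-rank one. At frequency zero we take $U_0=V_0=\mathbf 1/\sqrt N$.

(a) Let $N=2K+1$ and $T_k=\mathbf 1e_k^\top$. Then $\mu_0=1$, and the weakened hypothesis holds with $\xi_0=1$. So (2) gives $d=O(\log^2N)$. The output vanishes at frequencies $\pm k$ unless column $k$ is drawn. The squared error is therefore at least $(1-d/K)\|\mathcal T\|_F^2$.

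(b) Let $N=q^2$, $K=\lceil e^{\log^3N}\rceil$ and $T_k=\mathbf 1_{A_k}\mathbf 1^\top$, where the $A_k$ are independent uniform $q$-subsets of $[N]$. Then (1) holds with $\mu_0=q$ and $\xi_0=1$. So (2) gives $m,d=O(q\log^2N)$.

A given $\Omega_j$ misses $A_k$ with probability at least $(1-2m/N)^q=e^{-O(\log^2N)}$, independently over $k$. With probability tending to one, every $\Omega_j$ therefore misses some $A_k$. If column $j$ is not drawn, its estimate vanishes at these frequencies $\pm k$, which carry a fraction $1/K$ of its energy. For large $N$, the squared error is thus at least
$$\Big(1-\frac dN\Big)\frac{\|\mathcal T\|_F^2}{K}\ge N^2\,\frac{\|\mathcal T\|_F^2}{n}.$$
Averaging over the sets $A_k$ gives fixed tensors with the same property. ∎
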